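# Limits of Learning Directed Acyclic Graphs with Covariate-Dependent Structural Equation Models: An Ellipsoid Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mixed-effects structural equation model (mSEM) of Li et al. lets the edge weights of a directed acyclic graph (DAG) on $p$ nodes depend linearly on observed covariates, and uses this heterogeneity to orient the edges. We show that what heterogeneity can achieve depends on whether the support of the covariates lies on an ellipsoid or elliptic cylinder, as it does whenever one covariate is binary. Call a model heterogeneous if the squared weights of every nonempty set of edges leaving a node have a non-constant sum. Off ellipsoids, every heterogeneous model is identifiable, and bounded-degree, well-conditioned fixed-effects models with a heterogeneity margin are learnable in polynomial time from $O(\log p)$ subjects. On an ellipsoid, a heterogeneous model can have the same distribution as one with every edge reversed. This refutes the identifiability theorem of Li et al., and we find the exact out-degree at which identifiability fails.

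Our main result is a lower bound for models that are identifiable. For every ellipsoidal covariate distribution that is efficiently computable and every $\delta>0$, we construct identifiable, heterogeneous, well-conditioned fixed-effects models of bounded degree whose DAGs can be recovered from $O(\log p)$ subjects in exponential time. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method correctly orients an expected fraction $1/2+\delta$ of the edges on all of these models. Under the randomized exponential time hypothesis, no method running in time $2^{o(p)}$ does so.

**Keywords:** Graphical models, Causal structure discovery, Heterogeneity, Identifiability, Computational lower bounds

## 1 INTRODUCTION

A linear Gaussian structural equation model usually determines its DAG only up to Markov equivalence. Li et al. [1] proposed to recover the missing directions from differences between subjects. For nodes $M=(M_1,\dots,M_p)^T$ and covariates $X\in\mathbb R^q$, their mSEM is

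$$
M_j=\sum_{k\in \mathrm{pa}(j)}\{b_{jk}(X)+\gamma_{jk}\}M_k+\varepsilon_j,\qquad b_{jk}(x)=\beta_{jk}^T(1,x^T)^T. \tag{1}
$$

The random effects $\gamma_{jk}\sim N(0,\sigma_{jk}^2)$, the errors $\varepsilon_j\sim N(0,\omega_j)$ with $\omega_j>0$, and $X$ are mutually independent. Theorem 1 of [1] states that the model is identifiable if the covariates have full rank and the sums $\sum_{j\in\mathrm{ch}(k)}b_{jk}(X)^2$ over the children of each node are not constant. The accompanying algorithm, DAG-MM, is a fast local search without a guarantee of finding the true graph.

Related results use restrictions on the error variances. Equal or known variances identify the DAG [2, 3], which can then be found efficiently by removing one source or sink at a time [4]. Variances shared by two populations have been used to estimate the difference between their DAGs under faithfulness-type assumptions [5, 6]. In particular, Ghoshal and Honorio [6] locate sinks from the diagonal entries of the precision matrix that agree between the populations. DAGs that vary with an observed or latent covariate were studied in [7, 8].

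The closest result is Proposition 1 of Back and Choi [9]. It proves identifiability of fixed-effects models under the condition

$$
\sum_{j\in J}b_{jk}(x)^2/\omega_j\ \text{ is non-constant for every node } k \text{ and every nonempty } J\subseteq\mathrm{ch}(k). \tag{2}
$$

They also observe that, for polynomial weights on a triangle in the plane, (2) holds exactly when no edge weight is constant. On the computational side, Chickering, Heckerman and Meek [10] showed that finding a smallest Bayesian network for a discrete distribution is NP-hard even with large samples. That result does not address parametric models whose directions are identifiable. We know of no computational lower bound for (1).

Our goal is to determine, for each covariate distribution, whether heterogeneous weights guarantee that the DAG is identifiable and can be found efficiently. Both questions have the same geometric answer. If the support of $X$ lies on no ellipsoid or elliptic cylinder, removal of sinks succeeds under the regularity conditions of Section 2.2. If it lies on one, identifiability can fail. Moreover, for efficiently computable covariate distributions, there are identifiable models on which no polynomial-time method improves on a random ordering by a fixed margin, unless $\mathrm{NP}=\mathrm{RP}$. This lower bound persists under (2). The positive results adapt the arguments of [4, 6, 9]. The counterexamples and the lower bound are our main contribution.

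## 2 METHODOLOGY

Fix the law of $X$. We call its support $\mathcal X$ the *design* and assume, as in [1], that it lies in no hyperplane. "Constant" means constant on $\mathcal X$. An edge $k\to j$ is present if $\beta_{jk}\ne0$ or $\sigma^2_{jk}>0$. A model is *identifiable* if no other mSEM, on any DAG, gives the same law of $(X,M)$. By continuity, two models with the same law have the same conditional density of $M$ at every $x\in\mathcal X$.

A model has *fixed effects* if all $\sigma_{jk}^2$ vanish. Given $X=x$, the vector $M$ is then centered Gaussian with some covariance $\Sigma(x)$. If a set $S$ contains the parents of its members, the matrix $\Omega^S(x)=\Sigma_{SS}(x)^{-1}$ satisfies

$$
\Omega^S_{kk}(x)=\frac1{\omega_k}+\sum_{j\in\mathrm{ch}(k)\cap S}\frac{b_{jk}(x)^2}{\omega_j}. \tag{3}
$$

### 2.1 The Heterogeneity Assumption

We read the assumption of [1] as non-constancy in $X$ at every node that has children. Its wording could also mean that the sums differ between nodes. The next two examples satisfy both readings.

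**Example 1.** Take any affine $b$ with $b^2$ non-constant, and let
$$M_1=\varepsilon_1,\qquad M_2=M_1+\varepsilon_2,\qquad M_3=b(X)(M_1+M_2)+\varepsilon_3.$$
The sums at nodes 1 and 2 are $1+b^2$ and $b^2$. However, $(M_1,M_2)$ is Gaussian and independent of $X$, so the edge $1\to2$ can be reversed.

To exclude such constant edges, we strengthen the assumption as follows.

**(H)** For every node $k$ and every nonempty $J\subseteq\mathrm{ch}(k)$, the function $\sum_{j\in J}b_{jk}^2$ is non-constant.

This still does not suffice.

**Example 2.** Let $X\in\{0,1\}$, let $(\omega_1,\dots,\omega_4)=(4,1,4,2)$, and put
$$
M_1=\varepsilon_1,\quad M_2=\tfrac12XM_1+\varepsilon_2,\quad M_3=(1-X)M_1+\varepsilon_3,\quad M_4=XM_2+\tfrac12(1-X)M_3+\varepsilon_4.
$$
Assumption (H) holds. In both groups, $M_1$ and $M_4$ have variance 4. Each has covariance $2X$ with $M_2$ and covariance $4(1-X)$ with $M_3$. Exchanging $M_1$ and $M_4$ therefore preserves the law and reverses all four edges.

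### 2.2 Ellipsoidal Designs and an Algorithm

Call the design **ellipsoidal** if there is a non-constant affine map $f:\mathbb R^q\to\mathbb R^s$ with $\|f\|=1$ on $\mathcal X$. Equivalently, $\mathcal X$ lies on the boundary of an ellipsoid or elliptic cylinder, where a pair of parallel hyperplanes counts as a cylinder.

Let $r(\mathcal X)$ be the least $r$ for which there are affine functions $f_1,\dots,f_r$ such that

$$
f_1^2+\dots+f_r^2=1\ \text{ on }\mathcal X,\qquad\text{and each } f_i^2 \text{ is non-constant}. \tag{4}
$$

Put $r(\mathcal X)=\infty$ if there are none. Lemma 1 in Section S1 shows that $r(\mathcal X)$ is finite exactly for ellipsoidal designs.

For the finite-sample statements, fix a finite set $F\subseteq\mathcal X$ such that every polynomial of degree at most two that vanishes on $F$ vanishes on $\mathcal X$. Such a set exists because these polynomials form a finite-dimensional space. Write $\operatorname{osc}\phi=\max_F\phi-\min_F\phi$. Let $\mathcal M(p,d,K)$ be the class of fixed-effects models on $p\ge2$ nodes with the following properties:

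- Every node has at most $d$ parents and $d$ children, and $\|\beta_{jk}\|\le K$.
- The eigenvalues of $\Sigma(x)$ lie in $[1/K,K]$ for $x\in F$.
- $\operatorname{osc}\sum_{j\in J}b_{jk}^2\ge1/K$ for every $k$ and nonempty $J\subseteq\mathrm{ch}(k)$.

The error variances, being conditional variances, also lie in $[1/K,K]$. Define

$$
v_x(k,A)=\min\{\operatorname{Var}(M_k\mid M_T,X=x):T\subseteq A,\ |T|\le d^2+d\}.
$$

**Algorithm 1: Removal of sinks**

1. For each $x\in F$, estimate $\Sigma(x)$ by averaging $MM^T$ over subjects whose covariates lie in a small fixed ball around $x$. Let $\widehat v_x$ be the plug-in estimate of $v_x$. Set $S=\{1,\dots,p\}$.
2. Choose $k\in S$ to minimize the oscillation of $x\mapsto\widehat v_x(k,S\setminus\{k\})$.
3. Declare $l\in S\setminus\{k\}$ a parent of $k$ if $\widehat v_x(k,S\setminus\{k,l\})-\widehat v_x(k,S\setminus\{k\})>1/(2K^2)$ for some $x\in F$.
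4. Remove $k$ from $S$, and return to step 2 unless $S$ is empty.

### 2.3 Construction of Hard Models

The mechanism in Example 2 extends to a gadget that can choose its source among several candidates. Let $u$ be a matrix with $N$ orthonormal columns. A *gadget with $m$ values* consists of the vectors

$$
Y\sim N(0,I+uu^T),\qquad Z_i=u^TY+\eta_i,\quad i=1,\dots,m, \tag{5}
$$

where the $\eta_i\sim N(0,2I_N)$ are independent of each other and of $Y$. Lemma 2 shows that, for any *selected* value $i$, the same law is generated with independent errors by

$$
Z_i\sim N(0,4I),\qquad Y=\tfrac12uZ_i+N(0,I),\qquad Z_{i'}=u^TY+N(0,2I)\quad(i'\ne i). \tag{6}
$$

For an ellipsoidal design, Lemma 1 supplies an $N\times N$ matrix $P(x)$ that is affine in $x$ and is an orthogonal projection at every $x\in\mathcal X$. A gadget of even *width* $w$ uses the $wN\times N$ matrix

$$
u(x)=\sqrt{2/w}\,\big(P(x),\ I-P(x),\ \dots,\ P(x),\ I-P(x)\big)^T. \tag{7}
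$$

Then $Y=(Y_1,\dots,Y_w)$. We call each $Y_s$ and each $Z_i$ a *block*. Every block consists of $N$ nodes.

We use these gadgets to encode a *system* of Boolean constraints. Each constraint involves one to three distinct variables and allows one to seven patterns of their values. Each variable occurs in one to three constraints. Given $X$, take the following independent gadgets:

- For each variable $v$, a gadget of width $w$ with value blocks $Z_{v,0}$ and $Z_{v,1}$.
- For each constraint $c$, a gadget of width 2 with a value block $Z_{c,a}$ for each allowed pattern $a$.

Let $\widetilde M$ collect all their coordinates. For each variable $v$ of each constraint $c$, introduce the *links*

$$
Z_{v,a(v)}\longrightarrow Z_{c,a}\quad\text{for every allowed }a,\qquad Y_{c,1}\longrightarrow Y_{v,1}.
$$

No block is both the tail of a link and the head of a link. Define the observed block $h$ by

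$$
M_h=\widetilde M_h+8P(X)\sum_{\tau\to h}\widetilde M_\tau, \tag{8}
$$

where the sum is over links into $h$. Finally, rescale the nodes by the bounded factors of Lemma 3, which enforce (H).

This law can be sampled without solving the system. We will show that every solution gives an mSEM for it, and that a unique solution gives an identifiable mSEM.

### 2.4 Theoretical Results

**THEOREM 1.** *Let $r=r(\mathcal X)$.*

*(a) An mSEM is identifiable if every node has fewer than $r$ children and every edge has $\sigma_{jk}^2>0$ or non-constant $b_{jk}^2$. In particular, (H) implies identifiability for non-ellipsoidal designs.*

*(b) If $r<\infty$, there are two fixed-effects models on $r+2$ nodes that satisfy (H), have maximum out-degree $r$, give the same law, and orient every edge oppositely.*

**THEOREM 2.** *Fix $K$ and $d<r(\mathcal X)$. There is a constant $C$, depending only on $d$, $K$, $F$ and the law of $X$, such that Algorithm 1 recovers the DAG of every model in $\mathcal M(p,d,K)$ with probability at least $1-\alpha$ from $n\ge C\log(p/\alpha)$ subjects. Its running time is polynomial in $n$ and $p$.*

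For the lower bound, an algorithm may be randomized, may draw as many subjects as its running time permits, and reads each observation to polynomially many digits. It outputs an ordering of the nodes. Its *accuracy* is the expected fraction of true edges $k\to j$ for which $k$ precedes $j$. A uniformly random ordering has accuracy $1/2$.

Call an ellipsoidal covariate distribution *efficiently computable* if $X$ can be sampled, and $f$ and $F$ can be evaluated, in time polynomial in the number of digits required. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, 3-SAT on $t$ variables has no randomized algorithm running in time $O(2^{ct})$.

**THEOREM 3.** *Suppose that the design is ellipsoidal, and let $0<\delta<1/2$. There are constants $d,K,C$ and a family $\mathcal H\subset\bigcup_p\mathcal M(p,d,K)$ with the following properties.*

*(a) Every model in $\mathcal H$ is identifiable. Its DAG can be recovered with probability at least $1-\alpha$ from $n\ge C\log(p/\alpha)$ subjects, using $O(np^2)+2^{O(p)}$ arithmetic operations and comparisons.*

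*If the covariate distribution is also efficiently computable, then:*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $p$ has accuracy at least $1/2+\delta$ on every model in $\mathcal H$.*

*(c) Under rETH, no algorithm running in time $2^{o(p)}$ has this accuracy on every model in $\mathcal H$.*

Under rETH, exponential time is thus both necessary and sufficient on $\mathcal H$. Since an estimated DAG can be converted to an ordering, (b) also bounds the worst-case directed true positive rate of any polynomial-time DAG learner, including any such implementation of DAG-MM.

**COROLLARY 1.** *Parts (b) and (c) remain true if $\mathcal H$ is replaced by the models in $\bigcup_p\mathcal M(p,d,2K)$ that satisfy (2).*

The proofs are in Supplementary Material Sections S1–S4.

## 3 APPLICATIONS TO COVARIATE DESIGNS

### 3.1 Binary Covariates and Product Designs

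If $X_1\in\{0,1\}$, the functions $x_1$ and $1-x_1$ satisfy (4). Hence $r(\mathcal X)=2$, whatever the other covariates are. This covers treatment indicators, sex and dummy-coded factors. In particular, it covers the simulation design and the Huntington's disease design of [1].

Suppose instead that $\mathcal X$ is a Cartesian product of sets with at least three points each. If $\|f\|=1$ on $\mathcal X$, then $\|f\|^2$ takes the same value at three points of a line in each coordinate direction. Its leading coefficient on that line is the squared norm of the corresponding slope of $f$, so $f$ is constant.

A product design is therefore ellipsoidal exactly when one of its covariates is binary. For a single covariate, two levels give the lower bound of Theorem 3, while three levels give Theorem 2 for every fixed degree.

### 3.2 Designs with Finitely Many Profiles

Let $\mathcal X$ consist of $\nu>q$ independent standard Gaussian points in $\mathbb R^q$. Full rank holds almost surely. For fixed $\epsilon>0$ and $\nu\le(1/4-\epsilon)q^2$, the ellipsoid fitting theorem [11, 12] states that a centered ellipsoid passes through all these points with probability tending to one as $q\to\infty$. For $\nu\ge\binom{q+2}{2}$, almost surely no nonzero quadratic vanishes at all of them.

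Thus order $q^2$ random profiles are necessary and sufficient for (H) to guarantee identifiability, although $q+1$ profiles already give full rank.

## 4 DISCUSSION

Assumption (H) controls unweighted sums of squared edge weights, whereas the precision matrix (3) contains sums weighted by unknown error variances. On an ellipsoidal design, a weighted sum can be constant even though every edge varies. A node with children then looks like a sink. The construction (8) makes it NP-hard, under randomized reductions, to tell the false sinks from the true ones.

The lower bound is a worst-case statement. The family $\mathcal H$ uses exact cancellations, and its degree depends on $\delta$ and on the design. We do not claim that the particular networks analyzed in [1] are hard to learn. Corollary 1 shows that merely excluding exact cancellations does not help. A quantitative assumption does help: the proof of Theorem 2 works for any design once the sums in (2) have oscillation bounded below by a constant.

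The hard models have no random effects, so the lower bound applies to any method intended for the full mSEM. Theorem 2 is restricted to fixed effects. We have not determined the smallest degree at which identifiable models become hard.

## SUPPLEMENTARY MATERIAL

### S1 Auxiliary Lemmas

For real $\theta$, let

$$
P_\theta=\frac12\begin{pmatrix}1+\cos\theta&\sin\theta\\ \sin\theta&1-\cos\theta\end{pmatrix}.
$$

The next proof uses the standard recursive construction of anticommuting matrices.

**LEMMA 1.** *The design is ellipsoidal if and only if $r(\mathcal X)<\infty$. Suppose that it is, and let $\Phi$ be a finite set of non-constant real-analytic functions on $\mathbb R$. There are points $x_1,x_2\in F$, rational numbers $\theta_1,\theta_2$, an even $N$, and a symmetric $N\times N$ matrix $P(x)$ with affine entries such that:*

*(i) $P(x)^2=P(x)$ on $\mathcal X$.*

*(ii) $P(x_i)$ is block diagonal, with $N/2$ copies of $P_{\theta_i}$, for $i=1,2$.*

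*(iii) $\phi(\theta_1)\ne\phi(\theta_2)$ for every $\phi\in\Phi$.*

*(iv) The entries of $P$ and of $I-P$ that are not identically zero occupy the same positions, and each has a non-constant square.*

*Proof.* Condition (4) implies that the design is ellipsoidal. Conversely, let $f$ be as in the definition, and choose $x_1,x_2\in F$ with $\ell=\|f(x_1)-f(x_2)\|>0$.

Each function $(\theta,\theta')\mapsto\phi(\theta)-\phi(\theta')$ is analytic and nonzero, so its zero set is closed and nowhere dense. We can therefore choose distinct rational $\theta_1,\theta_2\in(0,\pi/2)$ that satisfy (iii) and

$$\rho:=\frac{2|\sin\{(\theta_1-\theta_2)/2\}|}{\ell}\le1.$$

The affine map $(\rho f,\sqrt{1-\rho^2})$ has unit norm on $\mathcal X$. Its values at $x_1$ and $x_2$ are at distance $\rho\ell$. An orthogonal transformation therefore turns it into an affine map $g$ with

$$g(x_i)=(\cos\theta_i,\sin\theta_i,0,\dots,0).$$

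The squares of $g_1$, $g_2$ and $1\pm g_1$ differ between $x_1$ and $x_2$. Every other coordinate of $g$ vanishes at $x_1$, so it is identically zero or has a non-constant square. Dropping the zero coordinates gives (4).

Define $U(a_1)=(a_1)$ and

$$
U(a_1,\dots,a_t)=\begin{pmatrix}a_1I&U(a_2,\dots,a_t)\\U(a_2,\dots,a_t)&-a_1I\end{pmatrix}.
$$

By induction, $U(a)$ is symmetric and $U(a)^2=\|a\|^2I$. Hence $P=\{I+U(g)\}/2$ satisfies (i). Its diagonal entries are $(1\pm g_1)/2$, and its other entries are zero or $\pm g_i/2$ with $i\ge2$. This proves (iv).

Finally, $U(a_2,0,\dots,0)=a_2E$ for a fixed diagonal sign matrix $E$. Conjugating $P$ by $\operatorname{diag}(I,E)$ and then by a permutation gives (ii) and preserves the other properties. ∎

**LEMMA 2.** *In the gadget (5), condition on a set of coordinates of $Z_1,\dots,Z_m$ that contains the $l$th coordinate of exactly $t_l$ of them. The conditional precision and covariance matrices of $Y$ are, respectively,*

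$$
I+u\operatorname{diag}\Big(\frac{t_l-1}{2}\Big)u^T,\qquad I+u\operatorname{diag}\Big(\frac{1-t_l}{1+t_l}\Big)u^T. \tag{9}
$$

*Moreover, (6) has the same law as (5). If $m\le7$, every coordinate of the gadget has variance at most 4, and has conditional variance at least $1/4$ given all the others.*

*Proof.* The precision matrix of $Y$ is $I-uu^T/2$. Observing an $l$th coordinate adds $u_{\cdot l}u_{\cdot l}^T/2$ to it. This gives the first formula, and inversion gives the second.

We have $\operatorname{Var}(Z_i)=4I$ and $\operatorname{Cov}(Y,Z_i)=2u$. Also $\operatorname{Var}(Y\mid Z_i)=I$ by (9). These facts give (6).

The rows of $u$ have norm at most one, so each coordinate of $Y$ has variance at most 2. Given all other coordinates, its precision is at most $1+(m-1)/2\le4$. A coordinate of $Z_i$ has variance 4, and has conditional variance 2 given all the others. ∎

**LEMMA 3.** *Let $G^*$ be a directed graph, possibly cyclic, with in- and out-degrees at most $D$. Let $\mathcal B$ be a finite set of affine functions with non-constant squares. One can compute in polynomial time scale factors $s_j\in[1,C_1]$ with the following property. For every fixed-effects model on a subgraph of $G^*$ with weights in $\mathcal B$, the model for $(s_jM_j)_j$ satisfies (H) with all oscillations at least $c_1>0$. The constants depend only on $D$, $\mathcal B$ and $F$.*

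*Proof.* Choose $a,A>0$ with $a\le\operatorname{osc}(b^2)\le A$ for all $b\in\mathcal B$. Greedily assign colors $\chi(j)\in\{0,\dots,D^2\}$ so that nodes with a common parent in $G^*$ have different colors. Put $s_j=R^{\chi(j)}$ for an integer $R$ with $R^2\ge2DA/a$, and let $C_1=R^{D^2}$.

The new weights are $s_jb_{jk}/s_k$. Let $j^*$ have the largest color in a nonempty set $J$ of children of $k$. Since oscillation is a seminorm,

$$
\operatorname{osc}\sum_{j\in J}\frac{s_j^2b_{jk}^2}{s_k^2}\ \ge\ \frac{s_{j^*}^2}{s_k^2}\Big(a-\frac{DA}{R^2}\Big)\ \ge\ \frac a{2C_1^2}.\qquad∎
$$

**LEMMA 4.** *Fix $d,K$ and $\eta>0$. For a suitable ball radius and constant $C$, the following holds throughout $\mathcal M(p,d,K)$. If $n\ge C\log(p/\alpha)$, then step 1 of Algorithm 1 estimates all entries of all $\Sigma(x)$, $x\in F$, within $\eta$, with probability at least $1-\alpha$.*

*Proof.* Let $B(x)=(b_{jk}(x))$. Bounding row and column sums gives

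$$\|B(x)\|_{\rm op}\le dK(1+\|x\|),\qquad \|B(x)-B(x')\|_{\rm op}\le dK\|x-x'\|.$$

Now $\Sigma^{-1}=(I-B)^T\operatorname{diag}(\omega_j^{-1})(I-B)$, and its eigenvalues lie in $[1/K,K]$ on $F$. So there is a radius, independent of $p$ and of the model, within which $\|\Sigma(x')-\Sigma(x)\|_{\rm op}\le\min(1,\eta/2)$ for $x\in F$.

Each ball has positive probability because $F\subseteq\mathcal X$. By Chernoff's bound, each contains a fixed positive fraction of the subjects, except with probability $\alpha/2$. Given the covariates, the products being averaged are independent across subjects and uniformly sub-exponential. Bernstein's inequality and a union bound over the $|F|p^2$ entries finish the proof. ∎

### S2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (a) Given $X$ and its predecessors in a causal order, $M_j$ has the law

$$
N\Big(\sum_lb_{jl}(X)M_l,\ \omega_j+\sum_l\sigma_{jl}^2M_l^2\Big). \tag{10}
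$$

Write $\pi_x$ for the conditional density of $M$ given $X=x$, and $e_k$ for the $k$th unit vector. Then

$$
-2\log\frac{\pi_x(te_k)}{\pi_x(0)}=\frac{t^2}{\omega_k}+\sum_{j\in\mathrm{ch}(k)}\left\{\frac{b_{jk}(x)^2t^2}{\omega_j+\sigma_{jk}^2t^2}+\log\Big(1+\frac{\sigma_{jk}^2t^2}{\omega_j}\Big)\right\}. \tag{11}
$$

Suppose that a second model, with error variances $\omega'_j$, has the same law, and let $k$ be one of its sinks. Then (11) equals $t^2/\omega_k'$.

As $t\to\infty$, the right side of (11) is $c(x)t^2+2h\log t+O(1)$, where $h$ counts the children $j$ with $\sigma_{jk}^2>0$. Thus $h=0$, and $\sum_{j\in\mathrm{ch}(k)}b_{jk}^2/\omega_j$ is constant. If $k$ had children, each of these $b_{jk}^2$ would be non-constant by hypothesis. Normalizing the sum would then give (4) with fewer than $r$ functions, which is impossible.

So $k$ is a sink of both models. Its conditional law (10) given all other nodes determines its equation, because the design has full rank. Delete $k$ and apply induction.

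(b) Use (5) with $N=1$, $m=2$ and $u=(f_1,\dots,f_r)^T$ from (4). The two selections in (6) give the graphs $Z_1\to Y_i\to Z_2$ and $Z_2\to Y_i\to Z_1$, $i=1,\dots,r$. Their weights are $f_i/2$ and $f_i$. Apply Lemma 3 to the union of the two graphs. ∎

**Proof of Theorem 2.** Consider tuples $(b_j,\omega_j)_{j\le t}$ with $1\le t\le d$, coefficient norms at most $K$, $\operatorname{osc}(b_j^2)\ge1/K$, and $\omega_j\in[1/K,K]$. They form a compact set. The continuous function $\operatorname{osc}\sum_jb_j^2/\omega_j$ does not vanish on this set, because $d<r(\mathcal X)$. It is therefore at least some $\kappa>0$.

Suppose inductively that $S$ contains the parents of its members. An off-diagonal entry of $\Omega^S$ can be nonzero only for adjacent nodes or nodes with a common child. Each row thus has at most $d^2+d$ such entries, and

$$v_x(k,S\setminus\{k\})=1/\Omega_{kk}^S(x).$$

By (3), this function has oscillation zero if $k$ is a sink within $S$. Otherwise its oscillation is at least $\kappa/K^2$, since its values are at least $1/K$.

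Let $k$ be a sink within $S$. If $l$ is not a parent of $k$, then $v_x(k,S\setminus\{k,l\})=\omega_k$. If $l$ is a parent, then

$$v_x(k,S\setminus\{k,l\})\ge\omega_k+b_{kl}(x)^2/K,$$

which is at least $\omega_k+1/K^2$ for some $x\in F$.

Each $v_x$ is a minimum of Schur complements of matrices of bounded order with eigenvalues in $[1/K,K]$. By Lemma 4, with $\eta$ small enough, all the $\widehat v_x$ have error below $\min(\kappa,1)/(5K^2)$ with probability at least $1-\alpha$. Steps 2 and 3 are then correct at every iteration. Each minimum involves $p^{O(d^2)}$ sets. ∎

### S3 The Models Associated with a Constraint System

Fix an even width $w$. We work before rescaling, which preserves graphs and identifiability.

**The choice of $P$.** First consider the construction (8) with $N=2$ and with $P_\theta$ in place of $P(X)$. Call this a *layer*. Call a set $S$ of its coordinates *closed* if, whenever $S$ contains a coordinate of the head of a link, it contains both coordinates of the tail.

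For closed $S$, the vectors $M_S$ and $\widetilde M_S$ determine each other. A head and its tails belong to distinct, independent gadgets. Hence, if $j\notin S$ is coordinate $l$ of block $h$,

$$
\operatorname{Var}(M_j\mid M_S)=\operatorname{Var}(\widetilde M_j\mid\widetilde M_S)+64\sum_{\tau\to h}\operatorname{Var}(e_l^TP_\theta\widetilde M_\tau\mid\widetilde M_S). \tag{12}
$$

There are at most four terms, and each depends only on one gadget and the part of $S$ inside it. So, over all systems and all closed sets, (12) produces only finitely many functions of $\theta$. They are analytic because the gadget covariances are analytic and positive definite.

Let $\Phi$ be the set of non-constant functions in this finite collection, and take $P$ from Lemma 1. This choice depends on $w$ and the design, but not on the system. At $X=x_i$, the full model splits into $N/2$ independent layers with parameter $\theta_i$.

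A solution $y$ of the system selects the blocks $Z_{v,y(v)}$ and $Z_{c,y|_c}$. Let $\omega^y$ equal 4 on selected blocks, 1 on all $Y$ blocks, and 2 on unselected blocks.

**LEMMA 5.** *Every solution $y$ gives a fixed-effects mSEM with law (8) and error variances $\omega^y$. After a rescaling that does not depend on $y$, this model belongs to $\mathcal M(p,d,K)$, where $d$ and $K$ depend only on $w$ and the design.*

*Proof.* Write (8) as $M=(I+\Lambda)\widetilde M$. No head is a tail, so $\Lambda^2=0$. The representations (6) selected by $y$ give $\widetilde M=\widetilde B\widetilde M+\varepsilon$, with error variances $\omega^y$. Therefore

$$
M=BM+\varepsilon,\qquad B=\widetilde B+\Lambda-\widetilde B\Lambda.
$$

Order the blocks in six groups:

$$
\text{selected }Z_v,\quad\text{selected }Z_c,\quad Y_c,\quad Y_v,\quad\text{unselected }Z_v,\quad\text{unselected }Z_c.
$$

All gadget edges point forward. All links also point forward, since the tails of a selected $Z_c$ are selected. So $B$ is acyclic.

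On $\mathcal X$ we have $P^2=P$ and $(I-P)P=0$. Thus $-\widetilde B\Lambda$ has exactly two nonzero blocks for each variable $v$ of each constraint $c$:

$$
Z_{v,y(v)}\to Y_{c,1}\ \text{ with weight }-4P,\qquad Y_{c,1}\to Z_{v,1-y(v)}\ \text{ with weight }-8\sqrt{2/w}\,P.
$$

These positions are occupied by neither $\widetilde B$ nor $\Lambda$. Every nonzero block of $B$ is therefore a multiple of $P$ or $I-P$ from a fixed finite list. By Lemma 1, all weights are affine and have non-constant squares.

Let $G^*$ join, in both directions, all pairs of nodes that lie in the same gadget or in the gadgets of an incident variable and constraint. This graph has bounded degree, contains the DAG, and does not depend on $y$. Lemma 3 gives the heterogeneity margin.

Finally, $\Sigma=(I+\Lambda)\widetilde\Sigma(I+\Lambda)^T$, where $\widetilde\Sigma$ is the covariance of $\widetilde M$. On $F$, the matrix $\widetilde\Sigma$ is block diagonal with finitely many possible positive definite blocks. Both $I+\Lambda$ and its inverse $I-\Lambda$ have bounded norm. This gives the eigenvalue bounds, which survive a bounded rescaling. ∎

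**LEMMA 6.** *Consider an ordering of the coordinates of one layer. Suppose that the conditional variance of each coordinate given its predecessors is the same at $\theta_1$ and $\theta_2$. Then these variances equal $\omega^y$ for some solution $y$.*

*Proof.* By the choice of $\Phi$, a function (12) that agrees at $\theta_1$ and $\theta_2$ is constant in $\theta$.

*Step 1: the ordering respects the links.* Suppose that a prefix $S$ is closed but the next prefix $S\cup\{j\}$ is not. Then $j$ is coordinate $l$ of a head, and some tail $\tau$ of that head has a coordinate outside $S$.

We have $e_l^TP_\theta=0$ at $\theta=\pi$ if $l=1$, and at $\theta=0$ if $l=2$. At that angle, (12) is at most 4 by Lemma 2. At $\theta=\pi/2$, the term for $\tau$ equals

$$16\operatorname{Var}(\widetilde M_{\tau,1}+\widetilde M_{\tau,2}\mid\widetilde M_S)\ge4,$$

again by Lemma 2. The first term of (12) is positive, so the total exceeds 4. This contradicts constancy.

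Every prefix is therefore closed. The link terms in (12) vanish, and every $\operatorname{Var}(\widetilde M_j\mid\widetilde M_S)$ along the ordering is constant in $\theta$.

*Step 2: each gadget makes a choice.* Fix a gadget, say of width $w'$. By (7), the two squared entries in any row of $u$ are, in some order,

$$\frac{(1\pm\cos\theta)^2}{2w'}\quad\text{and}\quad\frac{\sin^2\theta}{2w'}.$$

These two functions and the constant 1 are linearly independent.

Let $j$ be the first $Y$ coordinate of the gadget in the ordering. Let $t_l$ count the $l$th coordinates of its $Z$ blocks that precede $j$. By (9), the conditional variance of $j$ is

$$1+\sum_{l=1}^2u_{jl}^2\,\frac{1-t_l}{1+t_l}.$$

Constancy forces $t_1=t_2=1$.

Now let $j'$ be the last $Y$ coordinate, with corresponding counts $t_l'$. All other $Y$ coordinates precede it. By (9), the reciprocal of its conditional variance is

$$1+\sum_{l=1}^2u_{j'l}^2\,\frac{t_l'-1}{2}.$$

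Constancy forces $t_1'=t_2'=1$.

Thus exactly one first coordinate and exactly one second coordinate of the $Z$ blocks precede all of $Y$. Call these coordinates *early*. All other $Z$ coordinates follow all of $Y$.

*Step 3: the choices are consistent.* Suppose that an early coordinate of constraint $c$ belongs to $Z_{c,a}$, and let $v$ be a variable of $c$. By Step 1, both coordinates of $Z_{v,a(v)}$ precede this early coordinate. It precedes $Y_{c,1}$, which precedes $Y_{v,1}$ by Step 1. Hence both coordinates of $Z_{v,a(v)}$ are early.

Every variable occurs in a constraint. So each variable $v$ has one wholly early block $Z_{v,y(v)}$, and both early coordinates of each constraint belong to the pattern $y|_c$. In particular, $y$ is a solution. Within each gadget the ordering is a causal order for (6), so the conditional variances are $\omega^y$. ∎

### S4 Proofs of Theorem 3 and Corollary 1

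Choose an even $w\ge138/\delta$. Let $\mathcal H$ consist of the rescaled models of Lemma 5 for systems with exactly one solution.

**Proof of Theorem 3(a).** Suppose that a second mSEM has the same law as a model in $\mathcal H$. This law is Gaussian given $X$, so its conditional variances do not depend on the values of the conditioning nodes. By (10), the second model has no random effects.

Along a causal order of the second model, the conditional variances equal its error variances at both $x_1$ and $x_2$. Undo the rescaling and apply Lemma 6 to each layer. The solution is unique, so the two models have the same error variances.

We finish with the known-variance argument of [2, 3]. A sink $k$ of the second model has $(\Sigma^{-1})_{kk}=1/\omega_k$ throughout $\mathcal X$. By (3), it is a sink of the first. The two equations for $M_k$ then agree. Deleting $k$ and applying induction proves identifiability.

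For recovery, observe that each entry of $\Sigma(x)$, $x\in F$, is a bounded sum of bounded products of constants from a fixed finite list. These entries therefore lie in a finite set that does not depend on the system. By Lemma 4, rounding the estimates to this set recovers all of them exactly with probability at least $1-\alpha$.

Dynamic programming over the $2^p$ possible prefixes now finds an ordering whose conditional variances agree at $x_1$ and $x_2$. One exists, namely the true order. By Lemma 6, any such ordering gives the true error variances. Starting from the full node set $S$, repeatedly remove a node $k$ with $\Omega_{kk}^S=1/\omega_k$ on $F$. It is a sink by (3). Its parents are the nodes $l\ne k$ for which $\Omega_{kl}^S=-b_{kl}/\omega_k$ is nonzero somewhere on $F$. ∎

**Proof of Theorem 3(b) and (c).** Take a 3-CNF formula with $\mu$ clauses and exactly one satisfying assignment, and choose a target variable.

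Replace each variable occurrence by a separate copy. Join the copies of each variable in a path of equality constraints. This gives at most $3\mu$ variables and $4\mu$ constraints. Extend the path of the target variable by $L=w\mu$ further copies, which we call *padding*. The resulting system has the form required in Section 2.3 and has exactly one solution. Its model lies in $\mathcal H$ and has $p=O(\mu)$ nodes.

We count nonzero blocks of $B$. By Lemma 1(iv), they all contain the same number of edges. A variable gadget has $2w$ such blocks. A constraint accounts for at most 44: there are at most 14 inside its gadget, 24 links, and 6 blocks of $\widetilde B\Lambda$. The padding gadgets thus contain $2wL$ blocks, and the number of all other blocks is at most

$$
44(4\mu+L)+6w\mu\le138L.
$$

The fraction of edges outside the padding gadgets is therefore at most $69/w\le\delta/2$.

Inside a padding gadget, the adjacent pairs of nodes are the nonzero positions of $u$ and do not depend on the solution. An edge between $Z_{v,i}$ and $Y_v$ points out of $Z_{v,i}$ exactly when the target variable has value $i$.

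Suppose that an algorithm has accuracy at least $1/2+\delta$ on $\mathcal H$. Its accuracy on the padding edges is then at least $1/2+\delta/2$. Run it on subjects simulated from (8), choose a padding pair uniformly at random, and read off the target value from the order of that pair. The answer is correct with probability at least $1/2+\delta/2$.

The simulation does not require the solution. Under the computability assumption, it takes polynomial time per subject, and the rounded observations can be produced with exponentially small total variation error.

Repeat $O(\log\mu)$ times and take a majority vote. Do this for each target variable, and check the resulting assignment. Stop any run that exceeds the algorithm's time bound. This procedure accepts uniquely satisfiable formulas with probability at least $2/3$ and never accepts an unsatisfiable formula.

Valiant and Vazirani [13] proved that a randomized polynomial-time procedure of this kind implies $\mathrm{NP}=\mathrm{RP}$. Their result applies to 3-CNF formulas because the standard reduction from SAT preserves the number of solutions. This proves (b).

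If the algorithm runs in time $2^{o(p)}$, the procedure runs in time $2^{o(\mu)}$. For each $\epsilon>0$, the sparsification lemma [14] expresses a 3-CNF formula on $t$ variables, in time $2^{\epsilon t}\operatorname{poly}(t)$, as a disjunction of at most $2^{\epsilon t}$ 3-CNF formulas on the same variables, each with $O_\epsilon(t)$ clauses. If the original formula has at most one solution, so does each of these.

Hence 3-SAT with at most one solution has randomized $O(2^{\epsilon t})$-time algorithms for every $\epsilon>0$. Calabro, Impagliazzo, Kabanets and Paturi [15] proved that the same then holds for unrestricted 3-SAT. This contradicts rETH and proves (c). ∎

**Proof of Corollary 1.** Fix a model in $\mathcal H$, and vary its error variances while keeping its weights. For each $k$ and $J$, the vectors $(1/\omega_j)_j$ that violate (2) lie in a proper linear subspace, because each $b_{jk}^2$ is non-constant. The model is therefore a limit of models in $\mathcal M(p,d,2K)$ that have the same DAG and satisfy (2).

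For fixed $p$, a time-bounded algorithm uses a bounded number of subjects. By Scheffé's lemma, their joint laws converge in total variation along this sequence of models, so the accuracies converge. Accuracy at least $1/2+\delta$ on all models in the corollary thus implies the same accuracy on $\mathcal H$. Theorem 3 applies. ∎

## REFERENCES

[1] Li X, Xie S, McColgan P, Tabrizi SJ, Scahill RI, Zeng D, Wang Y. Learning directed acyclic graphs with mixed effects structural equation models from observational data. Manuscript.

[2] Peters J, Bühlmann P. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* **101** (2014) 219–228.

[3] Loh PL, Bühlmann P. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research* **15** (2014) 3065–3105.

[4] Chen W, Drton M, Wang YS. On causal discovery with an equal-variance assumption. *Biometrika* **106** (2019) 973–980.

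[5] Wang Y, Squires C, Belyaeva A, Uhler C. Direct estimation of differences in causal graphs. *Advances in Neural Information Processing Systems* **31** (2018).

[6] Ghoshal A, Honorio J. Direct estimation of difference between structural equation models in high dimensions. *arXiv:1906.12024* (2019).

[7] Ni Y, Stingo FC, Baladandayuthapani V. Bayesian graphical regression. *Journal of the American Statistical Association* **114** (2019) 184–197.

[8] Zhou F, He K, Ni Y. Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics* **79** (2023) 3191–3202.

[9] Back K, Choi J. Bayesian learning of spatially heterogeneous causal structure in spatial transcriptomics. *arXiv:2611.33094* (2026).

[10] Chickering DM, Heckerman D, Meek C. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* **5** (2004) 1287–1330.

[11] Misiakiewicz T, Wen GG. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. *arXiv:2608.10184* (2026).

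[12] de la Cerda S, Potechin A, Tulsiani M, Xu J. Sharp phase transition for ellipsoid fitting. *arXiv:2608.12415* (2026).

[13] Valiant LG, Vazirani VV. NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47** (1986) 85–93.

[14] Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** (2001) 512–530.

[15] Calabro C, Impagliazzo R, Kabanets V, Paturi R. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences* **74** (2008) 386–393.
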